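# Top-Down Bregman Ball Trees Are Polynomially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case exponent of approximate nearest neighbor (NN) search in bregman ball trees built by recursive 2-means. The dimension $D\ge2$ is fixed, the base function has a continuous positive definite Hessian, and the data lie in a fixed compact set and have polynomial spread. If every split is an optimal 2-means solution, or a fixed point of 2-means whose gain is within a polylogarithmic factor of optimal, then $(1+\epsilon)$-approximate search visits $n^{(D-1)/(D+1)\pm o(1)}$ nodes in the worst case. The lower bound holds for every such divergence and every approximation factor, and is caused by a vanishing fraction of outliers. In contrast, the same search visits polylogarithmically many nodes if the tree is built bottom-up with the same objective. Both upper bounds assume that the search examines one database point at each node it visits.

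## 1. Introduction

A popular way to speed up nearest neighbor (NN) search is to cluster the database recursively, enclose each cluster in a ball, and skip the balls that are far from the query. Cayton (2008) extended this method to bregman divergences, a family that includes $\ell_2^2$ and the KL-divergence. His *bregman ball tree* (bbtree) is built from the top down by 2-means. He reported large speedups, gave no bound on the query time, and remarked that a bottom-up construction might do better.

This paper shows how much speedup the top-down tree can guarantee and confirms the remark. Fix the dimension $D\geq 2$ and a base function with a continuous positive definite Hessian. Consider databases of $n$ points with polynomial spread in a fixed compact set, and write
$$p\equiv\frac{D-1}{D+1}.$$

1. There are databases on which every top-down tree with optimal or nearly optimal 2-means splits visits $n^p/\mathrm{polylog}(n)$ nodes, whatever approximation factor is allowed (theorem 6). The speedup over brute force is then at most about $n^{2/(D+1)}$.
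2. The exponent is exact. On every database and query, $(1+\epsilon)$-approximate search in such a tree visits $n^{p+o(1)}$ nodes (theorem 10).
3. If the tree is built by greedy merging, the same search visits $\mathrm{polylog}(n)$ nodes (theorem 12).

For the upper bounds, the search examines one stored database point per node. For the KL-divergence with probabilities at least $\delta$, the third bound depends only polynomially on $\log(1/\delta)$, and we show that no build algorithm avoids such a dependence.

The lower bound comes from a mismatch between building and searching. A 2-means split responds to the *sum* of the divergences in a cluster, while pruning depends on their *maximum*. Outliers too few to influence the splits are dealt out among many nodes, and they inflate the ball of each.

## 2. Background

This section fixes notation and reviews related work.

### 2.1. Bregman Divergences

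**Definition 1** (Bregman, 1967)**.** *The divergence of a strictly convex differentiable function $f$ is $d_f(x,y)\equiv f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.*

We assume that $f$ has a continuous positive definite Hessian on an open convex subset of $\mathbb R^D$. The database $X$, which has $n$ distinct points, and all queries lie in a compact convex subset $\Omega$ with nonempty interior. The KL-divergence on $D+1$ bins, the Itakura-Saito divergence and Mahalanobis distance all qualify. Constants may depend on $f$, $\Omega$ and $D$. The *spread* $\Delta$ is the ratio of the largest to the smallest distance in $X$.

Let $\rho(x,y)=\|x-y\|$. After scaling $f$, the eigenvalues of its Hessian lie in $[2,\kappa]$ on a convex neighborhood $\Omega'$ of $\Omega$, for some constant $\kappa$. For $x\in\Omega'$ and $y,q\in\Omega$,
$$\rho(x,y)^2\le d_f(x,y)\le\kappa\rho(x,y)^2,\tag{1}$$
$$|d_f(x,q)-d_f(y,q)|\le\kappa\rho(x,y)\big(\rho(x,y)+\rho(y,q)\big).\tag{2}$$
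The first line is Taylor's theorem. The second follows from
$$d_f(x,q)-d_f(y,q)=d_f(x,y)+\langle x-y,\nabla f(y)-\nabla f(q)\rangle.\tag{3}$$

A finite set $S$ with mean $\mu_S$ has *cost* $I(S)\equiv\sum_{x\in S}d_f(x,\mu_S)$. For every $y$ (Banerjee et al., 2005),
$$\sum_{x\in S}d_f(x,y)=I(S)+|S|\,d_f(\mu_S,y).\tag{4}$$
The *gain* of two disjoint sets is $G(S,T)\equiv I(S\cup T)-I(S)-I(T)$. By (4), it is the minimum over $y$ of $|S|d_f(\mu_S,y)+|T|d_f(\mu_T,y)$, attained at $\mu_{S\cup T}$. Hence, if $|S|\le|T|$,
$$\tfrac12|S|\,\rho(\mu_S,\mu_T)^2\le G(S,T)\le\kappa|S|\,\rho(\mu_S,\mu_T)^2.\tag{5}$$

### 2.2. NN Search

Branch and bound over a recursive clustering goes back to Fukunaga and Narendra (1975), and $k$-means trees remain in wide use (Muja & Lowe, 2014). Omohundro (1989) compared top-down and bottom-up ball trees experimentally.

Existing analyses of 2-means trees concern other quantities. Verma et al. (2009) bound the decrease of the average cell diameter in a variant that removes outliers by separate splits. Ram and Gray (2013) relate quantization quality to the error of a simplified search. We know of no earlier sublinear worst-case bound for backtracking approximate search in a 2-means tree, even for $\ell_2^2$. Nor do we know of a polynomial lower bound for it with fixed dimension and polynomial spread.

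The lower bounds of Bazzani and Dasgupta (2026) for KD-trees, and those of Abdullah and Venkatasubramanian (2015) for non-adaptive bregman data structures, have a dimension that grows with $n$. In fixed dimension, purpose-built structures answer approximate bregman queries in polylogarithmic time under regularity assumptions (Abdullah et al., 2012; Abdelkader et al., 2019). Our results show that the top-down bbtree falls polynomially short of these structures, and that the bottom-up bbtree is within a polylogarithmic factor of them.

Greedy merging is due to Ward (1963). Its bregman version is developed by Telgarsky and Dasgupta (2012).

## 3. Bregman Ball Trees

A bbtree is a binary tree in which node $v$ holds a set $X_v\subset X$. The root holds $X$, the children of $v$ partition $X_v$, and leaves hold single points. Node $v$ stores the mean $\mu_v$ and the ball
$$B_v\equiv\{x: d_f(x,\mu_v)\le R_v\},\qquad R_v\equiv\max_{x\in X_v}d_f(x,\mu_v).$$

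### 3.1. Searching

Given a query $q$ and a factor $c\ge1$, the search starts at the root and keeps the best point $x_c$ seen so far. At node $v$, it first compares $x_c$ with one stored point of $X_v$. It then prunes $v$ if
$$c\cdot\inf_{x\in B_v}d_f(x,q)\ge d_f(x_c,q),$$
and otherwise visits both children, in any order. At the end, $d_f(x_c,q)\le c\min_{x\in X}d_f(x,q)$.

Cayton's exact search is the case $c=1$, without the stored points. Our lower bounds hold with or without them. We do not analyze his heuristic of stopping after a fixed number of leaves, which certifies no approximation factor.

### 3.2. Approximate Search

Exact search can visit every node of any tree: take $\ell_2^2$, points on a sphere, and a query at its center. For the upper bounds we therefore set $c=1+\epsilon$ with $0<\epsilon\le1$. As in Arya et al. (1998), it suffices to count nodes that are large relative to their distance from $q$.

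**Claim 2.** *For some $\beta=\Theta(\epsilon/\kappa^2)$, every visited node with $\operatorname{diam}X_v\le\beta\rho(q,X_v)$ is pruned.*

*Proof.* Let $s=\operatorname{diam}X_v$ and $\beta\le\epsilon/(12\kappa^2)$. For $x\in X_v$, convexity gives $d_f(\mu_v,x)\le\kappa s^2$. So $\rho(\mu_v,x)\le\sqrt\kappa s$ and $R_v\le\kappa^2s^2$. Thus $B_v\cap\Omega'$ is within $\kappa s$ of $\mu_v$. Since $B_v$ is convex, it lies in $\Omega'$ if $\beta$ is small enough.

Now $\rho(\mu_v,q)\ge\rho(q,X_v)/2$, so each $y\in B_v$ has $\rho(y,\mu_v)\le2\kappa\beta\rho(\mu_v,q)$. By (1) and (2), $d_f(y,q)$ is within a factor $1\pm\epsilon/3$ of $d_f(\mu_v,q)$. This applies to the stored point too, and $1+\epsilon/3\le(1+\epsilon)(1-\epsilon/3)$. □

Let $\mathcal L_s$ be the set of nodes with diameter at least $s$ whose points all lie within $4s/\beta$ of $q$. By claim 2, an expanded node with diameter in $[s,2s)$ belongs to $\mathcal L_s$. Hence
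$$\text{nodes visited}\le1+O(\log 2\Delta)\cdot\max_s|\mathcal L_s|.\tag{6}$$

### 3.3. Building

The output of 2-means depends on its initialization, so we analyze a class of splits.

**Definition 3.** *A split of $X_v$ into $X_l$ and $X_r$ is $L$-effective if (i) every $x\in X_l$ has $d_f(x,\mu_l)\le d_f(x,\mu_r)$, and symmetrically for $X_r$; and (ii) $G(X_l,X_r)\ge I(X_v)/L$. A tree is $L$-effective if all its splits are.*

Condition (i) says that the split is a fixed point of 2-means. Condition (ii) is easy to meet.

**Claim 4.** *The optimal 2-means split is $O(\log n)$-effective. So is the result of running 2-means to convergence from the best axis-parallel cut.*

*Proof.* Iterations of 2-means never decrease the gain, and the optimum is a fixed point. So it suffices to find one good axis-parallel cut.

By (1), $I(X_v)$ is at most $\kappa$ times the sum of squared distances to the coordinatewise median. Hence, for some coordinate and sign, the points strictly beyond the median have offsets $y_1\ge y_2\ge\dots>0$ with $\sum y_i^2\ge I(X_v)/(2D\kappa)$. Some $i$ then satisfies
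$$iy_i^2\ge \frac{I(X_v)}{2D\kappa(1+\ln n)},$$
and we may take $i$ to be the last index with that value of $y_i$. Cut off the first $i$ points. At least half of the others have offset at most zero, so their mean offset is at most $y_i/2$. By (5), the gain is at least $iy_i^2/8$. □

Thus every fixed point whose gain is within a polylogarithmic factor of optimal is $\mathrm{polylog}(n)$-effective.

In an $L$-effective tree, each child has at most $1-1/L$ times the cost of its parent. The costs of interior nodes differ by a factor $O(n\Delta^2)$, so the height is $O(L\log n\Delta)$.

## 4. A Lower Bound for Top-Down Trees

Picture a room with a densely sampled floor and a sparsely sampled ceiling. There is much more to gain from cutting the floor than from removing the ceiling, so the cuts are nearly vertical. They carve the room into many thin columns, and the ball around each column is as large as the room.

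Let $k=D-1$ and $h=3D$. For a large integer $N$, set
$$J=\lfloor N^{k/(k+2)}\rfloor,\qquad w=1/J,\qquad\omega=(J/N)^k\le w^2.$$
The *floor points* are the centers of the $N^k$ cubes of side $1/N$ that tile $[0,1]^k\times\{0\}$. The *ceiling points* are the centers of the $J^k$ cubes of side $w$ that tile $[0,1]^k\times\{h\}$. So $n=N^k+J^k$ and $J^k=\Theta(n^p)$.

We place the room in a tiny neighborhood of an interior point of $\Omega$. Means, balls and effective splits are unaffected by affine changes of coordinates and by scaling $f$. By continuity of the Hessian, we may therefore assume in this section that
$$\|\nabla^2f-\mathrm{Id}\|\le1/n\quad\text{on }[0,1]^k\times[0,h].$$
The change of coordinates is a fixed linear map followed by a scaling and a translation, so the spread is $O(N)$.

Fix an $L$-effective tree, and let $H=O(L\log n)$ bound its height. Set
$$\xi=\frac1{16kH},\qquad A=\frac{C\sqrt L}{\xi},\qquad M=(AwN)^k,$$
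where $C$ is a large constant. A node is *clean* if it has at most $4\omega$ times as many ceiling points as floor points. It is *active* if it and all its ancestors are clean and have at least $M$ floor points.

At an interior node $v$, let $\ell_v=\|\mu_l-\mu_r\|$ and $\phi_v(x)=d_f(x,\mu_r)-d_f(x,\mu_l)$. This function is affine, nonnegative on $X_l$, and nonpositive on $X_r$. The inequalities along the path to $v$ cut out a convex region $P_v\subset[0,1]^k\times\{0\}$, which contains the floor points of $v$. For $z\in[0,1]^k\times\{0\}$, let $x(z)$ and $y(z)$ be nearest floor and ceiling points.

**Claim 5.** *Let $v$ be active. Then $\phi_v$ varies by at least $\ell_v^2/2$ on $P_v$. Moreover, for every $z\in P_v$, both $\phi_v(x(z))$ and $\phi_v(y(z))$ are within $\xi\ell_v^2$ of $\phi_v(z)$.*

*Proof.* Write $\ell=\ell_v$. Let $v$ have $m\ge M$ floor points, and let its smaller child have $m'$ points, so $m'\le m$. A Euclidean ball of radius $t$ holds at most $(2tN+1)^k$ floor points. So half of the $m$ points are at distance $\Omega(Aw)$ from $\mu_v$, and
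$$m'\ell^2\ge G(X_l,X_r)\ge I(X_v)/L=\Omega(C^2mw^2/\xi^2).$$
Node $v$ has at most $4w^2m$ ceiling points. Given any constant $\gamma>0$, a large enough $C$ therefore ensures that

- $w\le\gamma\xi\ell$, and
- ceiling points make up at most a fraction $\gamma\xi\ell^2$ of each child.

The room has diameter at most $2h$, so $\ell\le2h$. For small $\gamma$, each child thus has floor points. Their mean lies in $P_v$ and is within $2h\gamma\xi\ell^2$ of the child's mean. Also, $\mu_l$ and $\mu_r$ have height at most $h\gamma\xi\ell^2$.

The gradient of $\phi_v$ is $\nu=\nabla f(\mu_l)-\nabla f(\mu_r)$. It is within $\ell/n\le\ell w\le\gamma\xi\ell^2$ of $\mu_l-\mu_r$. Hence $\|\nu\|\le2\ell$, and its vertical component is at most $(h+1)\gamma\xi\ell^2$ in absolute value.

Between the floor means of the two children, $\phi_v$ changes by at least $(1-1/n)\ell^2-8h\gamma\xi\ell^3$. Moving from $z$ to $x(z)$ or $y(z)$ changes it by at most
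$$2\ell\sqrt k\,w+h(h+1)\gamma\xi\ell^2\le\big(2\sqrt k+h(h+1)\big)\gamma\xi\ell^2.$$
Both assertions follow for small $\gamma$. □

So most locations on the floor stay in the same node as the ceiling point above them. This gives the lower bound.

**Theorem 6.** *For every $f$ as in section 2.1 and arbitrarily large $n$, there are a database of spread $O(n)$ and a set $Q\subset\Omega$ with nonempty interior such that the following holds. In every $L$-effective tree, for every $q\in Q\setminus X$ and every $c\ge1$, the search visits*
$$\Omega\big(n^p/(L^{3/2}\log n)^{D-1}\big)$$
*nodes.*

*Proof.* The bound is $\Omega((J/A)^k)$, so we may assume $A\le J$. The root is then active. Call $z$ *bad* if some active $v$ has $z\in P_v$ and $|\phi_v(z)|\le\xi\ell_v^2$.

Suppose that an affine function has a range of length $W$ on a convex body in $\mathbb R^k$. Under the uniform distribution, its density is at most $k/W$, because the body contains the two cones joining any level section to the points where the function is extreme. By claim 5, node $v$ therefore makes at most a fraction $4k\xi$ of $P_v$ bad. The regions of active nodes of equal depth have disjoint interiors, so the bad set has volume at most $4k\xi H=1/4$.

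The inactive children of active nodes partition $X$; call them *final*. If $z$ is not bad, then by claim 5, $x(z)$ and $y(z)$ follow $z$ to the same final node. Thus at least $\frac34N^k$ floor points share their final node with a ceiling point.

Final nodes that are not clean hold at most $J^k/(4\omega)=N^k/4$ floor points in total. Each clean final node holds fewer than $M$. So at least
$$\frac{N^k}{2M}=\frac12(J/A)^k$$
clean final nodes contain both a floor point and a ceiling point.

Let $v$ be one of these nodes or an ancestor of one, and let $Q=[0,1]^D$. The mean $\mu_v$ has height at most $4\omega h\le1$, so it lies in $Q$. For $q\in Q$,
$$d_f(q,\mu_v)\le D<(1-1/n)(h-1)^2/2\le R_v.$$
Thus $q\in B_v$. If $q\notin X$, then $d_f(x_c,q)>0$ and $v$ is not pruned. □

The hard queries include almost every point of the floor, so they can be drawn from the region where nearly all the data lie.

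Tighter bounding volumes do not repair the problem. For a fixed $c$, run the same proof with $h=3D\sqrt c$ and put $q$ at the center of the room. Every database point has divergence at least $h^2/9>cD$ to $q$. But the convex hull of each counted node contains a point at divergence at most $D$, namely the midpoint of a floor point and a ceiling point. So the bound holds, with a constant depending on $c$, when the balls are replaced by arbitrary convex sets.

## 5. A Matching Upper Bound

The exponent $p$ has a simple explanation. Suppose that $T$ disjoint cells of unit length each hold $n/T$ points with standard deviation $\sigma$. A cell of unit length has cost $\Omega(1)$, so $\sigma^2\gtrsim T/n$. If each cell is also $\sigma$ thick, then $T\sigma^{D-1}\lesssim1$. Together these give $T\lesssim n^p$.

Two things stand between this calculation and a proof. Cells near $q$ may have been shaped by cuts at much larger scales, and cells may be far thinner than $\sigma$. We handle the first by projecting onto a sphere and the second by induction on dimension.

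In this section constants may also depend on $\epsilon$. Let $\Lambda=CL\log(n\Delta)$, where the constant $C$ is large enough that $\Lambda$ exceeds both $8$ and the height of the tree.

### 5.1. Projecting onto a Sphere

Fix $q$ and $s$. Translate and scale so that $q=0$ and $4s/\beta=1$. Let $\mathcal F$ be the set of nodes that contain two points of the unit ball at distance at least $\beta/4$. It includes $\mathcal L_s$ and is closed under taking ancestors. We will bound $|\mathcal F|$.

Map $x$ to the unit vector $\hat x=(x,1)/\|(x,1)\|\in\mathbb R^{D+1}$. For a node $v$ with $m_v$ points, let $C_v$ be the convex cone generated by their images. Let $z_v\in C_v$ be the unit vector in the direction of the sum of the images. Define
$$\psi_v\equiv\sum_{x\in X_v}\|\hat x-z_v\|^2,\qquad\sigma_v\equiv\sqrt{\psi_v/m_v},\qquad K_v\equiv\{y\in C_v:\|y-z_v\|\le\sigma_v\}.$$
Among unit vectors, $z_v$ minimizes the sum defining $\psi_v$. Hence $\sigma_v\le\sqrt2$, and $\psi$ does not increase down the tree. Also, $m_v\|z_v-z_u\|^2\le4\sum_{x\in X_v}\|\hat x-z_u\|^2$ for any $u$. For a set of incomparable nodes $v$ in the subtree of $u$, this gives
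$$\sum_vm_v\|z_v-z_u\|^2\le4\psi_u.\tag{7}$$
For $v\in\mathcal F$, the images of the two witnessing points span a parallelogram of area at least $\beta/8$. They are therefore at least $\beta/8$ apart, and $t_0\le\psi_v\le2n$, where $t_0=\beta^2/128$.

**Claim 7.** *If both children of $v$ lie in $\mathcal F$, there is a unit vector $e$ such that $\langle e,\cdot\rangle$ is nonnegative on $C_l$ and nonpositive on $C_r$, and $K_v$ has width at least $\sigma_v/\Lambda$ in direction $e$.*

*Proof.* Let $\ell=\|\mu_l-\mu_r\|$. The children are separated by a hyperplane $\langle\nu,x\rangle=b$, where $\nu$ is the unit vector along $\nabla f(\mu_l)-\nabla f(\mu_r)$. The Hessian bounds give $\langle\nu,\mu_l-\mu_r\rangle\ge2\ell/\kappa$. Both children meet the unit ball, so $|b|\le1$. Take $e=(\nu,-b)/\sqrt{1+b^2}$.

Let $g=\|(\mu_v,1)\|$ and $\theta=\ell/g$. The points $(\mu_l,1)/g$ and $(\mu_r,1)/g$ lie in $C_v$ and are within $\theta$ of $\hat\mu_v$. They differ by at least $\theta/\kappa$ in direction $e$.

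By (1), (5) and effectiveness, $\sum_{x\in X_v}\|x-\mu_v\|^2\le\kappa Lm_v\ell^2$. Since $\|\hat x-\hat\mu_v\|\le2\|x-\mu_v\|/g$, we get
$$\sigma_v\le2\sqrt{\kappa L}\,\theta\quad\text{and}\quad\|z_v-\hat\mu_v\|\le4\sqrt{\kappa L}\,\theta.$$
So the two points are within $5\sqrt{\kappa L}\,\theta$ of $z_v$. Contract them toward $z_v$ by the factor $\sigma_v/(5\sqrt{\kappa L}\,\theta)\le1$. They land in $K_v$ and differ by at least $\sigma_v/(5\kappa\sqrt{\kappa L})\ge\sigma_v/\Lambda$ in direction $e$. □

### 5.2. Flat and Round Nodes

A *piece* is a connected subset of $\mathcal F$. Node $v$ is *$\tau$-close* to a linear subspace $F$ if every point of $K_v$ is within $\tau\sigma_v$ of $F$. Consider the following statement.

> $(\mathrm F_k)$ There is a constant $a_k$ such that, if a piece $\mathcal G$ has top node $u$, and all its nodes have $\psi_v\ge t>0$ and are $\Lambda^{-a_k}$-close to one subspace of dimension $k+1$, then $|\mathcal G|\le\Lambda^{a_k}(\psi_u/t)^{k/(k+2)}$.

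We first show that $(\mathrm F_{k-1})$ lets us ignore nodes that are flatter still.

**Claim 8.** *Let $1\le k\le D$, assume $(\mathrm F_{k-1})$, and fix $\alpha>\frac{k-1}{k+1}$. There is a constant $b$ with the following property. Let $\mathcal G$ be a piece with top node $u$, whose nodes have $\psi_v\ge t$ and are $\Lambda^{-b}$-close to a subspace $F$ of dimension $k+1$. Call $v\in\mathcal G$ round if the projection of $K_v$ onto $F$ contains a ball of $F$ of radius $\Lambda^{-b}\sigma_v$. Then*
$$|\mathcal G|\le\Lambda^{O(1)}\,t^{-\alpha}\Big(\psi_u^\alpha+\sum_{v\text{ round}}\psi_v^\alpha\Big).$$

*Proof.* Put $a=a_{k-1}$, $\alpha'=\frac{k-1}{k+1}$, $W=(2\Lambda^a)^{1/(\alpha-\alpha')}$ and $\tau=\Lambda^{-b}$.

Suppose $v$ is not round. By John's (1948) theorem, the minimum width of a convex body is at most its inradius times a constant depending on the dimension. So $K_v$ has width $O(\tau\sigma_v)$ along some unit vector $e\in F$. Since $K_v$ contains $z_v$ and $(1+\sigma_v)z_v$, we have $|\langle e,z_v\rangle|=O(\tau)$. The projection of $z_v$ onto $F$ has norm at least $1/2$. Hence there is a unit vector $e'\in F$, orthogonal to $z_v$, with $\|e'-e\|=O(\tau)$. For $y\in K_v$,
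$$|\langle e',y\rangle|=|\langle e',y-z_v\rangle|=O(\tau\sigma_v).$$
Thus $v$ is $O(\tau)$-close to the $k$-dimensional subspace $F'=F\cap e'^\perp$. Contracting toward $z_v$ shows that every $y\in C_v$ is within $O(\tau)(\sigma_v+\|y-z_v\|)$ of $F'$.

Define the *block* of $v$ to be $v$ together with its descendants $v'\in\mathcal G$ that have $\psi_{v'}\ge\psi_v/W$. Such a node has $\sigma_v\le\sqrt W\sigma_{v'}$ and, by (7), $\|z_{v'}-z_v\|\le2\sqrt W\sigma_{v'}$. It is therefore $O(\tau\sqrt W)$-close to $F'$. Choose $b$ so that this is at most $\Lambda^{-a}$. By $(\mathrm F_{k-1})$, the block has at most $\Lambda^aW^{\alpha'}=W^\alpha/2$ nodes. So at most $W^\alpha$ children in $\mathcal G$ hang off the block, and each has $\psi<\psi_v/W$.

Define the block of a round node to be the node itself. Partition $\mathcal G$ into blocks by starting one at $u$ and one at each child that hangs off a block. Call $u$ and the children of round starting nodes *sources*, and charge each block to the nearest source at or above its start.

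Among the blocks charged to a source $v$, generation $j$ has at most $W^{\alpha j}$ members, and each starts at a node with $\psi\le\psi_vW^{-j}$. A nonempty generation thus has $W^{\alpha j}\le(\psi_v/t)^\alpha$. There are at most $\Lambda$ generations, so $v$ is charged at most $\Lambda W^\alpha(\psi_v/t)^\alpha$ nodes. Each round node produces at most two sources, and the claim follows. □

**Claim 9.** *$(\mathrm F_k)$ holds for $0\le k\le D-1$.*

*Proof.* We use induction on $k$, with $\alpha=k/(k+2)$. For $k\ge1$, take $b$ from claim 8. For $k=0$, take $b=1$. Then every node is round, since the segment from $z_v$ to $(1+\sigma_v)z_v$ projects to a segment of length at least $\sigma_v/2$.

Assume that all nodes of $\mathcal G$ are $\tau$-close to $F$, with $\tau=\Lambda^{-b-2}$. It suffices to prove
$$\sum_{v\text{ round}}\psi_v^\alpha\le\Lambda^{O(1)}\psi_u^\alpha,\tag{8}$$
because we can then take $a_k\ge b+2$ large enough.

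For each round $v$, fix a ball of radius $r_v=\Lambda^{-b}\sigma_v$ in the projection of $K_v$. Call the concentric open ball of radius $r_v/2$ its *core*. We show that incomparable round nodes $v,v'$ have disjoint cores.

Their lowest common ancestor lies in $\mathcal G$. Let $e$ be its vector from claim 7, and let $e_F$ be the projection of $e$ onto $F$. The width bound gives $1/\Lambda\le2\|e_F\|+2\tau$, so $\|e_F\|\ge1/(4\Lambda)$. Say $\langle e,\cdot\rangle\ge0$ on $K_v$. On the projection of $K_v$,
$$\langle e_F,\cdot\rangle\ge-\tau\sigma_v\ge-r_v\|e_F\|/2.$$
So $\langle e_F,\cdot\rangle$ is positive on the core of $v$. Symmetrically, it is negative on the core of $v'$.

Now group the round nodes by depth and by the values of $\psi_v$ and $\sigma_v$ up to factors of two. There are $\Lambda^{O(1)}$ groups. Take a group of $T$ nodes with $\psi_v\in[\psi,2\psi)$ and $\sigma_v\in[\sigma,2\sigma)$. Each has $m_v\ge\psi/(4\sigma^2)$. By (7), at least half of them satisfy
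$$\|z_v-z_u\|\le Y\sigma,\qquad Y=\sqrt{32\psi_u/(\psi T)}.$$
Each $z_v$ is within $O(\sigma)$ of the unit sphere of $F$, which has dimension $k$. The cores of these nodes therefore lie in $O((1+Y)^k)$ balls of $F$ of radius $O(\sigma)$. Comparing volumes gives $T\le\Lambda^{O(1)}(1+Y)^k$, and hence $T\le\Lambda^{O(1)}(\psi_u/\psi)^\alpha$. Summing over the groups proves (8). □

In the full dimension we have one more fact to use: every node of $\mathcal F$ is long.

**Theorem 10.** *Let $f$ be as in section 2.1, and fix $\epsilon\in(0,1]$ and $\eta>0$. For every database and query in $\Omega$ and every $L$-effective tree, $(1+\epsilon)$-approximate search visits*
$$O\big(n^{p+\eta}(L\log n\Delta)^{O(1)}\big)$$
*nodes. The constants may depend on $\epsilon$ and $\eta$.*

*Proof.* Apply claim 8 with $k=D$, $F=\mathbb R^{D+1}$, $\mathcal G=\mathcal F$, $t=t_0$ and $\alpha=p+\eta$.

If $v$ is round, then $K_v$ contains a ball of radius $\Lambda^{-b}\sigma_v$. The cone $C_v$ also contains a parallelogram of area at least $\beta/8$ spanned by unit vectors. Being a convex cone, it contains their Minkowski sum. This set has volume $\Omega((\Lambda^{-b}\sigma_v)^{D-1})$ and lies within distance $5$ of the origin.

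By claim 7, the cones of nodes of $\mathcal F$ at equal depth have disjoint interiors. So the round nodes at one depth satisfy $\sum\sigma_v^{D-1}\le\Lambda^{O(1)}$ and $\sum m_v\le n$. Since $2p/(1-p)=D-1$, Hölder's inequality gives
$$\sum\psi_v^p=\sum m_v^p\sigma_v^{2p}\le\Big(\sum m_v\Big)^p\Big(\sum\sigma_v^{D-1}\Big)^{1-p}\le\Lambda^{O(1)}n^p.$$
Summing over depths and using $\psi_v\le2n$, we get $|\mathcal F|\le\Lambda^{O(1)}n^{p+\eta}$. The theorem follows from (6). □

When $L$ is polylogarithmic and $\Delta$ is polynomial, theorems 6 and 10 match up to a factor $n^{o(1)}$.

## 6. Bottom-Up Trees

The *bottom-up tree* starts from singletons and repeatedly merges two clusters $S,T$ that minimize $G(S,T)$. Small clusters are cheap to merge, so outliers tend to be collected together before they can spoil many nodes.

### 6.1. The Query Bound

We divide the merges into phases and use a volume bound in each, a strategy that Ackermann et al. (2014) used to analyze the clustering cost of complete linkage. The volume bound says that a ball of radius $R$ in $\mathbb R^D$ holds at most $(1+2R/r)^D$ points that are pairwise $r$ apart.

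A phase begins with a merge of some gain $t$ and lasts as long as the gains are at most $2t$. The value of $t$ more than doubles from one phase to the next. By (5), there are $P=O(\log\kappa n\Delta)$ phases.

Call the clusters present at the start of a phase its *atoms*. The first merge of the phase is the cheapest available, so any two atoms satisfy
$$\kappa\min(|S|,|T|)\,\rho(\mu_S,\mu_T)^2\ge t.\tag{9}$$

**Claim 11.** *A cluster $Z$ formed during a phase consists of at most $U=O(\kappa^{D/2}\log n)$ atoms. Each of these atoms $S$ satisfies $|S|\rho(\mu_S,\mu_Z)^2\le2tU$.*

*Proof.* Let $Z$ consist of $j$ atoms. By (1) and (4),
$$\sum_S|S|\rho(\mu_S,\mu_Z)^2\le I(Z)-\sum_SI(S)\le2tj,$$
since the middle term is a sum of $j-1$ gains. So at least $j/2$ atoms have $|S|\rho(\mu_S,\mu_Z)^2\le4t$. Among them, those with $|S|\in[m,2m)$ have means within $2\sqrt{t/m}$ of $\mu_Z$. By (9), these means are pairwise $\sqrt{t/(2\kappa m)}$ apart, so there are $O(\kappa^{D/2})$ of them. Summing over $m=1,2,4,\dots$ bounds $j$. The second assertion follows from the display. □

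In particular, the tree has height at most $PU$.

**Theorem 12.** *Let $f$ be as in section 2.1 and $\epsilon\in(0,1]$. For every database and query in $\Omega$, $(1+\epsilon)$-approximate search in the bottom-up tree visits $O\big(\epsilon^{-D}\log^{3D/2+4}(n\Delta)\big)$ nodes.*

*Proof.* Let $v\in\mathcal L_s$. Some $x\in X_v$ has $\rho(x,\mu_v)\ge s/2$. Follow the cluster containing $x$ from the start until it becomes $X_v$. In some phase, its mean is displaced by at least $s/(2P)$. Let $S\subset X_v$ be the atom of that phase that contains $x$. By claim 11,
$$|S|\le8tUP^2/s^2.$$
By (9), the atoms of that phase that obey this bound have means pairwise $s/(P\sqrt{8\kappa U})$ apart.

All points of $S$ are within $4s/\beta$ of $q$. By (1) and convexity, $\rho(\mu_S,q)\le4\sqrt\kappa s/\beta$. So each phase offers $O((\kappa P\sqrt U/\beta)^D)$ choices for $S$. Node $v$ is one of at most $PU$ ancestors of $S$, and therefore
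$$|\mathcal L_s|=O\big(P^2U(\kappa P\sqrt U/\beta)^D\big).$$
The theorem follows from (6). □

The proof allows each merge to cost a constant factor more than the cheapest, since this only changes the constant in (9). By (5), even approximate Euclidean Ward merges qualify. Such hierarchies can be built in subquadratic time (Abboud et al., 2019).

### 6.2. Small Probabilities

For the KL-divergence on distributions with entries at least $\delta$, the Euclidean constant $\kappa$ grows like $1/\delta$. However, the proofs of claim 2 and theorem 12 use only (1), (2) and the volume bound. We may therefore choose a better distance $\rho$.

**Theorem 13.** *Consider the KL-divergence on $D+1$ bins, where all database and query entries are at least $\delta$. Constants depend only on $D$.*

*(a) In the bottom-up tree, $(1+\epsilon)$-approximate search visits $(\epsilon^{-1}\log(n\Delta/\delta))^{O(1)}$ nodes.*

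*(b) For every $c\ge1$ and all sufficiently small $\delta$, there are a database of $\Omega\big((c^{-1}\log\frac1\delta)^{(D-1)/2}\big)$ points and a query for which $c$-approximate search visits every node of every bbtree.*

*Proof.* (a) Take $\rho(x,y)=\|\sqrt x-\sqrt y\|$ and $\kappa=4+2\ln(1/\delta)$, and let $\Omega'$ be the whole simplex. The volume bound holds with exponent $D+1$, and the spread is at most $\Delta/\sqrt\delta$. It remains to check (1), which is a standard comparison, and (2).

We have $d_f(x,y)=\sum y_i\varphi(\sqrt{x_i/y_i})$, where $\varphi(u)=2u^2\ln u-u^2+1\ge(u-1)^2$. Also, $\varphi'(u)=4u\ln u$ and
$$|u\ln u|\le(1+\ln^+u)|u-1|.\tag{10}$$
Integrating from $1$ gives $d_f(x,y)\le\frac\kappa2\rho(x,y)^2$, which proves (1).

For (2), put $e_i=\sqrt{x_i}-\sqrt{y_i}$. The inner product in (3) equals $\sum(e_i^2+2e_i\sqrt{y_i})\ln(y_i/q_i)$. Here $|\ln(y_i/q_i)|\le\kappa/2$, and (10) gives $\sqrt{y_i}\,|\ln(y_i/q_i)|\le\frac\kappa2|\sqrt{y_i}-\sqrt{q_i}|$. Cauchy-Schwarz now yields (2).

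(b) Let $b=3c\ln(2D)/\ln(1/\delta)$, and take $\delta$ small enough that $b\le1/2$. Choose $\Omega(b^{-(D-1)/2})$ distributions $g$ on $D$ bins, with entries at least $1/(2D)$ and pairwise $\ell_1$ distances at least $10\sqrt b$. The database consists of the points $((1-b)g,b)$. The query has last entry $\delta$ and is uniform on the other bins. Every database point has
$$d_f(x,q)\ge b\ln(1/\delta)-\ln(D+1)\ge2c\ln(2D).$$

An interior node has mean $\mu_v=((1-b)\bar g,b)$ and contains a point at $\ell_1$ distance at least $2.5\sqrt b$ from it. By Pinsker's inequality, $R_v>3b$. The point $y=(\bar g,0)$ has $d_f(y,\mu_v)=-\ln(1-b)\le2b$, so it is in the closure of $B_v$. Since $d_f(y,q)\le\ln(2D)$, the node is not pruned. □

## 7. Conclusion

For smooth divergences on compact sets in fixed dimension, and data of polynomial spread, the direction in which a bbtree is built decides its worst-case approximate query cost. Recursive 2-means with effective splits has exponent exactly $(D-1)/(D+1)$, and neither optimal splits nor tighter convex bounding volumes lower it. Greedy merging has exponent zero.

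Several questions remain. Can the factor $n^{\eta}$ in theorem 10 be replaced by a polylogarithm? Does the lower bound extend to randomly initialized 2-means, whose splits need not all be effective? Can the dimension in theorem 12 be replaced by an intrinsic dimension of the database?

## References

Abboud, A., Cohen-Addad, V., & Houdrougé, H. (2019). Subquadratic high-dimensional hierarchical clustering. *NeurIPS*.

Abdelkader, A., Arya, S., da Fonseca, G. D., & Mount, D. M. (2019). Approximate nearest neighbor searching with non-Euclidean and weighted distances. *SODA*.

Abdullah, A., Moeller, J., & Venkatasubramanian, S. (2012). Approximate Bregman near neighbors in sublinear time: Beyond the triangle inequality. *SoCG*.

Abdullah, A., & Venkatasubramanian, S. (2015). A directed isoperimetric inequality with application to Bregman near neighbor lower bounds. *STOC*.

Ackermann, M. R., Blömer, J., Kuntze, D., & Sohler, C. (2014). Analysis of agglomerative clustering. *Algorithmica*.

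Arya, S., Mount, D. M., Netanyahu, N. S., Silverman, R., & Wu, A. Y. (1998). An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *JACM*.

Banerjee, A., Merugu, S., Dhillon, I. S., & Ghosh, J. (2005). Clustering with Bregman divergences. *JMLR*.

Bazzani, M., & Dasgupta, S. (2026). Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313.

Bregman, L. (1967). The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Mathematics and Mathematical Physics*.

Cayton, L. (2008). Fast nearest neighbor retrieval for Bregman divergences. *ICML*.

Fukunaga, K., & Narendra, P. M. (1975). A branch and bound algorithm for computing k-nearest neighbors. *IEEE Transactions on Computers*.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. *Studies and Essays Presented to R. Courant*.

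Muja, M., & Lowe, D. G. (2014). Scalable nearest neighbor algorithms for high dimensional data. *IEEE TPAMI*.

Omohundro, S. (1989). *Five balltree construction algorithms* (Technical Report). ICSI.

Ram, P., & Gray, A. G. (2013). Which space partitioning tree to use for search? *NIPS*.

Telgarsky, M., & Dasgupta, S. (2012). Agglomerative Bregman clustering. *ICML*.

Verma, N., Kpotufe, S., & Dasgupta, S. (2009). Which spatial partition trees are adaptive to intrinsic dimension? *UAI*.

Ward, J. H. (1963). Hierarchical grouping to optimize an objective function. *JASA*.
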